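# Optimal community detection in sparse multi-layer networks with layer-specific degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community detection in the multi-layer degree-corrected stochastic block model with $n$ nodes, $L$ layers and edge probabilities of order $\rho$. For degree parameters shared by all layers, Qing (2024) gave the error bound $O(\log(n+L)/(Ln^2\rho^2)+n^{-2})$. When the degree parameters change with the layer, the existing guarantee requires logarithmic degrees in every layer. We give a polynomial-time algorithm that covers both models and needs only that $Ln^2\rho^2$ and $n^2\rho$ exceed a constant. In particular, most nodes may be isolated in each layer. The error is exponentially small in the total degree, and a lower bound shows that the exponent is optimal, including its constant. We also obtain the sharp threshold for exact recovery. The connectivity matrices may be disassortative or singular, and the number of communities may be unknown.

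**Keywords:** multi-layer networks; community detection; spectral clustering; degree correction; minimax rate

## 1. Introduction

A multi-layer network records several kinds of ties among one set of nodes, such as the routes of different airlines or the trade in different products. A node is rarely equally active in all layers. An airport can be a hub for one airline and be absent from the network of another. We consider undirected layers on a common node set and aim to recover the communities that they share.

Most theory concerns the multi-layer stochastic block model. Let $d=n\rho$ be the order of a degree in one layer. Chen, Liu and Ma [5] found optimal error exponents for assortative layers. Lei and Lin [13] handled general layers with a debiased sum of squared adjacency matrices, which is consistent when $Ld^2\gg\log(n+L)$ and $d=O(1)$. Xie [18] proved exact recovery when $Ld^2\gg\log^2n$. Lei, Zhang and Zhu [15] showed, under the low-degree conjecture, that polynomial-time methods fail when $Ld^2$ is below a negative power of $\log n$.

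Degree correction [11] gives each node its own activity parameter. Suppose first that this parameter is the same in all layers. Bhattacharyya and Chatterjee [4] stated logarithm-free polynomial bounds for a pruned sum of squares. Qing [17, Theorem 2 and Corollary 2] analyzed a row-normalized version of the method of [13], called NDSoSA, and gave the bound quoted in the abstract. Layer-specific degree parameters destroy the common eigenspace on which these methods rely. Agterberg, Lubberts and Arroyo [2] therefore embed each layer separately, which requires $d\ge c\log n$. Related models have recently been used for mixed memberships [16] and matrix factorization [6]. We know of no earlier recovery guarantee for layer-specific degrees with $d\to0$. Our contributions are the following.

- We replace row normalization by a sum of areas of parallelograms. This removes layer-specific degree parameters without estimating them.
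- We improve the main result of [17] in three ways. Degree parameters may vary across layers, the logarithm disappears from the sparsity condition, and the polynomial error bound becomes exponential.
- We prove that the exponent is minimax optimal and determine the threshold for exact recovery.
- We estimate the number of communities with exponentially small failure probability.

Section 2 gives the model and Section 3 the algorithms. Section 4 contains the guarantees and compares them with earlier work. Section 5 treats the number of communities, and Section 6 concludes. Proofs are in Appendix A.

*Notation.* We write $[n]=\{1,\dots,n\}$. For a matrix $Y$, the symbols $Y'$, $Y_i$, $\|Y\|$ and $\|Y\|_F$ denote its transpose, $i$-th row, spectral norm and Frobenius norm. Also $\|Y\|_{\infty\to1}=\max_{f,\tilde f\in\{\pm1\}^n}f'Y\tilde f$. A list of $L$ matrices placed side by side is written $[\,\cdot\,]_l$. The area spanned by two vectors is
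$$\|x\wedge y\|=\big(\|x\|^2\|y\|^2-(x'y)^2\big)^{1/2}=\|xy'-yx'\|_F/\sqrt2 .$$
Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

## 2. The multi-layer degree-corrected block model with varying degrees

Node $i$ has a label $z_i\in[K]$, where $K\ge2$. The communities are $\mathcal C_1,\dots,\mathcal C_K$, the smallest has size $n_{\min}$, and $Z\in\{0,1\}^{n\times K}$ is the membership matrix. The layers are divided into known groups $\mathcal G_1,\dots,\mathcal G_M$. The adjacency matrices $A_l$ are symmetric, and loops are discarded. The entries $A_l(i,j)$, $i<j$, are independent Bernoulli variables with means
$$\Omega_l(i,j)=\theta_g(i)\,\theta_g(j)\,B_l(z_i,z_j)\le\rho\le1,\qquad l\in\mathcal G_g. \tag{1}$$
Here $\theta_g\ge0$, the matrix $B_l$ is symmetric and nonnegative, and (1) also defines the diagonal of $\Omega_l$. The case $M=1$ is the model of [17], and $M=L$ is the model of [2]. Put
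$$d=n\rho,\qquad m=n^2\rho,\qquad \tau=Ln\rho^2,\qquad \Lambda=\min\{Ld^2,m\}.$$

Define expected degrees and volumes by
$$t_{ig}=\sum_{l\in\mathcal G_g}\sum_j\Omega_l(i,j),\qquad t_i=\sum_gt_{ig},\qquad v_{ag}=\sum_{i\in\mathcal C_a}t_{ig},\qquad v_a=\sum_gv_{ag}.$$
We assume that all $t_i$ and $v_{ag}$ are positive, but we allow $t_{ig}=0$. Let $O_l=Z'\Omega_lZ$. The *profile* of community $a$ in group $g$ is the probability vector $p_{ag}(l,k)=O_l(a,k)/v_{ag}$ on $\mathcal G_g\times[K]$. Within a community, $t_{ig}$ is proportional to $\theta_g(i)$. Hence, for $l\in\mathcal G_g$,
$$\Omega_l(i,j)=\frac{t_{ig}\,t_{jg}}{v_{z_ig}\,v_{z_jg}}\,O_l(z_i,z_j),\qquad \sum_{j\in\mathcal C_k}\Omega_l(i,j)=t_{ig}\,p_{z_ig}(l,k). \tag{2}$$

Our exponent is a Chernoff–Hellinger divergence [1] between profiles:
$$\Psi_{iab}(s)=\sum_gt_{ig}\Big(1-\sum_xp_{ag}(x)^{1-s}p_{bg}(x)^s\Big),$$
$$I_i(a,b)=\max_{0\le s\le1}\Psi_{iab}(s),\qquad I_i=\min_{a\ne b}I_i(a,b).$$
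The inner sum runs over the common support. The function $\Psi_{iab}$ is concave and nonnegative on $[0,1]$.

We use the same clustering error as [17],
$$\hat f=\min_\pi\max_{a\in[K]}\frac{|\mathcal C_a\,\triangle\,\hat{\mathcal C}_{\pi(a)}|}{|\mathcal C_a|},$$
where $\pi$ ranges over permutations. We set $\hat f=1$ if the number of estimated communities is not $K$.

## 3. Algorithms

### 3.1. Spectral clustering based on areas

Let $X=[\Omega_l]_l$ and $W=XX'=\sum_l\Omega_l^2$. When $M>1$, the leading $K$ eigenvectors of $W$ may be unrelated to the communities.

**Example 1.** Let $L$ be even, and let $\sigma,\omega\in\{\pm1\}^n$ be orthogonal to each other and to $\mathbf 1$. The communities are given by $\sigma$, and
$$\Omega_l(i,j)=\tfrac{\rho}{11}\big(2+(-1)^l\omega_i\big)\big(2+(-1)^l\omega_j\big)\big(1+\sigma_i\sigma_j/5\big).$$
The entries of $\sum_l\Omega_l$ and $W$ are proportional to $(4+\omega_i\omega_j)(1+\sigma_i\sigma_j/5)$ and $(4+\omega_i\omega_j)(1+\sigma_i\sigma_j/25)$, respectively. In both cases the two leading eigenvectors are $\mathbf 1$ and $\omega$. So both spectral methods of [17] return the wrong partition even without noise.

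For vectors whose coordinates are divided according to the groups, define
$$\Delta(x,y)=\sum_{g\in[M]}\|x_g\wedge y_g\|.$$

**Lemma 1.**

(a) $\Delta$ is symmetric, is a seminorm in each argument, and satisfies $\Delta(x,y)\le\|x\|\|y\|$.

(b) Applying the same linear contraction to $x_g$ and $y_g$ does not increase $\|x_g\wedge y_g\|$.

(c) For any $p,q$ there is a matrix $J$ with $\|J\|\le1$ and $x'Jy\le\Delta(x,y)$ for all $x,y$. Equality holds if all $x_g$ and $y_g$ are nonnegative multiples of $p_g$ and $q_g$, respectively.

(d) If $z_i=z_j$, then $\Delta(X_i,X_j)=0$. In general, $\Delta(X_i,X_j)\ge n^{-1}\sum_gt_{ig}t_{jg}\|p_{z_ig}\wedge p_{z_jg}\|$.

By part (d), an ideal algorithm would join $i$ and $j$ when $\Delta(X_i,X_j)=0$. The matrix $W$ may have full rank and no eigengap, and we do not try to estimate $X$. We show instead that a suitable low-rank compression of $X$ approximately keeps both properties in (d). Set
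$$\kappa=\Lambda^{1/12},\quad h=\kappa(1+d),\quad R=\lceil\Lambda^{1/48}\rceil,\quad \eta=\min\Big\{\frac1{\log\Lambda},\frac M{\Lambda^{1/48}}\Big\},\quad \xi=\eta^{1/8}.$$

**Algorithm 1: Spectral clustering on areas (SCoA).**
*Input:* $A_1,\dots,A_L$, the groups, and $\rho$. *Output:* $\hat K$ and labels $y$.

1. Let $S=\sum(\mathbf a\mathbf a'-\mathrm{diag}(\mathbf a))$, summed over those columns $\mathbf a$ of $A_1,\dots,A_L$ that contain at most $h$ ones.
2. Let $\hat W$ be the Frobenius projection of $S$ onto $\{Y\succeq0:\max_iY(i,i)\le\tau\}$.
3. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat W/(n\tau)$. Choose $r\in\{0,\dots,R-1\}$ to minimize $(r+1)(\hat\lambda_{r+1}+R^{-2})$. Let $P$ be the projector onto the $r$ leading eigenvectors.
4. Compute $\hat X=[PA_lP]_l$, $\hat D(i,j)=\Delta(\hat X_i,\hat X_j)/\tau$ and $H(i,j)=\min\{1,\hat D(i,j)/\xi^2\}$.
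5. Let $\hat w_i=\sum_{l,j}A_l(i,j)/(Ld)$. For $k=1,2,\dots$, find $y\in[k]^n$ and $c_1,\dots,c_k\in\mathbb R^n$ that minimize
$$\Phi=\sum_{i,j}\hat w_i\hat w_j\big(H(i,j)-c_{y_i}(j)\big)^2$$
up to an absolute constant factor. Stop at the first $k$ with $\Phi\le\xi n^2$, and return $\hat K=k$ and $y$.

Without the truncation, $S$ is the debiased matrix of [13, 17].

### 3.2. Refinement

Next we classify each node by the likelihood of its edges conditional on its degree in each group. Conditioning on degrees comes from [3]. The leave-one-out and alignment steps follow [8].

**Algorithm 2: Refined SCoA (RSCoA).**
*Input:* as above. *Output:* $\hat K$ and labels $\hat z$.

1. Run SCoA on $A^{(0)}=A$ to obtain $\hat K$, $y^{(0)}$ and $\hat w$. Perform steps 2–4 for each $u\in[n]$.
2. Let $A^{(u)}$ be the data with all edges at $u$ deleted. Run SCoA on $A^{(u)}$ to obtain $y^{(u)}$, with membership matrix $\hat Z$. Put $\hat O_l=\hat Z'A^{(u)}_l\hat Z$. Normalize $(\hat O_l(a,k))_{l\in\mathcal G_g,k}$ to a probability vector $\hat p_{ag}$, chosen arbitrarily if all counts vanish.
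3. With the convention $0/0=0$, let
$$\tilde z_u\in\arg\max_a\sum_l\sum_{j\ne u}A_l(u,j)\,\psi_a(l,y^{(u)}_j),\qquad \psi_a(l,k)=\log\Big(\xi+\frac{\hat p_{ag}(l,k)}{\sum_c\hat p_{cg}(l,k)}\Big)\quad(l\in\mathcal G_g).$$
4. Let the permutation $\pi_u$ maximize $\sum_i\hat w_i\mathbf 1\{\pi_u(y_i^{(u)})=y_i^{(0)}\}$, and put $\hat z_u=\pi_u(\tilde z_u)$. If the two runs return different numbers of communities, put $\hat z_u=1$.

SCoA uses $O(Ln^3)$ operations for matrix products and areas, one semidefinite program, and at most $n$ weighted $k$-means problems. These have polynomial-time constant-factor approximations [10]. In step 2 of SCoA, any feasible point within Frobenius distance $n\tau/\Lambda$ of $\hat W$ suffices. RSCoA calls SCoA $n+1$ times, so it also runs in polynomial time.

## 4. Consistency results

### 4.1. Consistency results for RSCoA

One parameter $\beta\in(0,1/2]$ measures balance and separation. It may depend on $n$ and $L$. We write $x\lesssim y$ for $x\le\beta^{-C}y$.

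**Assumption 1.** For all $i,a,g$, we have $v_a\ge\beta Lm$ and $t_{ig}/t_i\le\beta^{-1}v_{ag}/v_a$.

**Assumption 2.** For all nodes $i,j$ and all $a\ne b$, we have $\sum_gt_{ig}t_{jg}\|p_{ag}\wedge p_{bg}\|\ge\beta\,t_it_j/L$.

Assumption 1 balances the communities and prevents a node from concentrating its edges in a few groups. Assumption 2 asks that the profiles differ, on average, in the groups where two given nodes are both active. Neither assumption involves a minimum degree or the rank of $B_l$.

**Lemma 2.** Let $w_i=t_i/(Ld)$. Under Assumptions 1 and 2:

(a) $w_i\le1$ and $\sum_{i\in\mathcal C_a}w_i\ge\beta n$. Hence $n_{\min}\ge\beta n$ and $K\le1/\beta$.

(b) $t_{ig}/v_{ag}\le w_i/(\beta^2n)$ for all $i,a,g$.

(c) $\beta^8t_i/9\le I_i(a,b)\le t_i$ for all $i$ and $a\neq b$.

Fix $\varepsilon\in(0,1/2]$ and let $T=(\varepsilon\beta)^{-C_0/\varepsilon}$, where $C_0$ is a sufficiently large absolute constant. Our sparsity condition is the following.

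**Assumption 3.** $\min\{Ln^2\rho^2,\ n^2\rho\}\ge\min\{e^T,(MT)^{48}\}$.

For fixed $\beta$ and $\varepsilon$, the right side is bounded by a constant, uniformly in $M$. For $M=1$ it is polynomial in $1/\beta$, so $K$ may grow. If $L\le n^2$, then $n^2\rho\ge(Ln^2\rho^2)^{1/2}$, and it is enough that $Ln^2\rho^2$ be large.

Assumptions 1–3 are in force in the next four lemmas. For $u\in\{0,\dots,n\}$, let $S,P,\hat X,\hat D$ refer to the run of SCoA on $A^{(u)}$, and put $E_l=A_l^{(u)}-\Omega_l$.

**Lemma 3.** Let $\mathcal E_u$ be the event that
$$\|S-W\|_{\infty\to1}\le\frac{Cn^2\tau}\kappa\quad\text{and}\quad\max_{f,\tilde f\in[-1,1]^n}\sum_l(f'E_l\tilde f)^2\le\frac{CLm^2}{\sqrt\Lambda}. \tag{3}$$
Then $\mathcal E=\bigcap_{u=0}^n\mathcal E_u$ has probability at least $1-e^{-2n-\sqrt L}$.

**Lemma 4.** On $\mathcal E_u$, we have $(r+1)\|(I-P)X\|^2\lesssim\eta n\tau$ and $\sum_l\|PE_lP\|_F^2\lesssim\eta n\tau$.

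The next lemma is the central step. It holds although $\hat X$ need not be close to $X$ in Frobenius norm.

**Lemma 5.** On $\mathcal E_u$,
$$\sum_{z_i=z_j}\hat D(i,j)+\sum_{z_i\ne z_j}\big(\beta w_iw_j-\hat D(i,j)\big)_+\lesssim\sqrt\eta\,n^2 .$$

**Lemma 6.** On $\mathcal E_u$, SCoA returns $K$ communities. After a permutation of its labels, $\sum_iw_i\mathbf 1\{y^{(u)}_i\ne z_i\}\lesssim\xi^2n$.

Our main result is the following.

**Theorem 1.** *Under model (1) and Assumptions 1–3, there is a random permutation $\pi$ such that the output of RSCoA satisfies, for every node $i$,*
$$\mathbb P\big(\hat z_i\ne\pi(z_i),\ \mathcal E\big)\le\sum_{b\ne z_i}e^{-(1-\varepsilon)I_i(z_i,b)} .$$
*Consequently,*
$$\mathbb E\hat f\le\frac K{n_{\min}}\sum_ie^{-(1-\varepsilon)I_i}+e^{-n-\sqrt L},\qquad \mathbb P(\hat f>0)\le K\sum_ie^{-(1-\varepsilon)I_i}+e^{-n-\sqrt L}.$$

In the two corollaries, $c_0,c_1\in(0,1]$, and the constants $c_*,C_*>0$ depend only on $c_0,c_1$.

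**Corollary 1 (shared degrees).** Let $M=1$, $B_l\in[0,1]^{K\times K}$ and $\rho=\theta_{\max}^2\le1$. Suppose that $\lambda_{\min}(\sum_lB_l^2)\ge c_1L$ and that $\sum_{i\in\mathcal C_a}\theta(i)\ge c_0n\theta_{\max}$ for all $a$. Then Assumptions 1 and 2 hold with $\beta=c_0^4c_1$. If $\Lambda\ge C_*$, then
$$\mathbb E\hat f\le\frac{C_*}n\sum_ie^{-c_*Ln\theta_{\max}\theta(i)}+e^{-n-\sqrt L}.$$

**Corollary 2 (layer-specific degrees).** Let $M=L$, $n_{\min}\ge c_0n$ and $c_0\le\theta_l(i)/\sqrt\rho\le1$. Suppose that each $B_l\in[0,1]^{K\times K}$ has row sums at least $c_0$, and that $\sum_l\|B_l(a,:)\wedge B_l(b,:)\|\ge c_0L$ for $a\ne b$. Then Assumptions 1 and 2 hold with $\beta=c_0^{17}$. If $\Lambda\ge C_*$, then
$$\mathbb E\hat f\le C_*e^{-c_*Ln\rho}+e^{-n-\sqrt L}.$$

**Remark 1.** The input $\rho$ can be chosen from the data when $\beta,\varepsilon$ are fixed and $\Lambda\to\infty$. Round $\sum_{l,i,j}A_l(i,j)/(Ln^2)$ up to a power of two. Call the result $\bar\rho$, and let $\bar\Lambda$ be the corresponding value of $\Lambda$. On $\mathcal E_0$, the number $\bar\rho$ takes one of two deterministic values in $[\beta\rho/2,4\rho]$. Assumptions 1 and 2 persist when $(\rho,\beta)$ is replaced by $(q\rho,\beta/q)$ with $q\ge1$. So both values of $\min\{1,\bar\rho\log\log\bar\Lambda\}$ are eventually valid inputs, since $T$ is then at most a power of $\log\log\Lambda$. This choice changes the last two bounds of Theorem 1 by a constant factor.

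### 4.2. Optimality of the exponent

Fix a model satisfying Assumptions 1 and 2. For a labeling $y$, define $\mathbb P_y$ by the first formula in (2), with $z$ replaced by $y$ and the numbers $t_{ig},v_{ag},O_l$ held fixed. For small $\rho$, this is again a model of the form (1). Let $\mathcal Z_\alpha$ be the set of labelings that differ from $z$ at no more than $\alpha n$ nodes.

**Theorem 2.** *There are $\alpha,c,\rho_0,\Lambda_0>0$, depending only on $\beta$ and $\varepsilon$, such that the following holds whenever $\rho\le\rho_0$ and $\Lambda\ge\Lambda_0$. With the infimum taken over all estimators,*
$$\frac cn\sum_ie^{-(1+\varepsilon)I_i}\ \le\ \inf_{\hat z}\max_{y\in\mathcal Z_\alpha}\mathbb E_y\hat f\ \le\ \frac1{cn}\sum_ie^{-(1-\varepsilon)I_i}+e^{-n-\sqrt L}.$$
*RSCoA with input $\beta^{-4}\rho$ attains the upper bound. Along a sequence of such models with $n\to\infty$:*

(a) *If $\sum_ie^{-(1-\varepsilon)I_i}\to0$, then RSCoA satisfies $\min_{y\in\mathcal Z_\alpha}\mathbb P_y(\hat f=0)\to1$.*

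(b) *If $\sum_ie^{-(1+\varepsilon)I_i}\to\infty$, then every estimator satisfies $\min_{y\in\mathcal Z_\alpha}\mathbb P_y(\hat f=0)\to0$.*

In Example 1, $I_i=\frac4{11}(1-\frac{\sqrt{24}}5)Ln\rho$ for every node. If $\Lambda\to\infty$, the threshold for exact recovery is the point at which this number equals $\log n$.

### 4.3. Comparison with earlier results

Table 1 assumes fixed $K$, balanced communities, constant separation and degree parameters of the same order.

**Table 1.** Guarantees that do not require assortative layers.

| Method | Degree parameters | Sparsity requirement | Error |
|---|---|---|---|
| Lei and Lin [13] | none | $Ld^2\ge C\log(n+L)$, $d=O(1)$ | polynomial |
| Xie [18] | none | $Ld^2\gg\log^2n$ | exact recovery |
| Qing [17] | shared | $Ld^2\ge C\log(n+L)$ | $\frac{\log(n+L)}{Ld^2}+\frac1{n^2}$ |
| Agterberg et al. [2] | layer-specific | $d\ge C\log n$ | exponential |
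| RSCoA | either | $Ld^2\ge C$, $n^2\rho\ge C$ | optimal exponent |

Suppose that $d\le1$ and $n^2\rho$ is large. Whenever the bound of [17] tends to zero, we have $Ld\gg\log n$, so RSCoA recovers every label with high probability. For layer-specific degrees, the required degree per layer falls from order $\log n$ to order $L^{-1/2}$. The hard instances of [15] satisfy Assumptions 1 and 2 for every grouping. Under the low-degree conjecture, no polynomial-time method can therefore improve our condition on $Ld^2$ by more than a power of $\log n$.

Some regimes of the earlier papers are not covered. The statement in [17] permits $n^2\rho=O(1)$, where a typical layer has a bounded number of edges and consistency in [17] needs $L\gg n^2$. Also, [2] and [17] can be stronger than Theorem 1 when $\beta$ tends to zero quickly. Our proofs use no result from either paper.

## 5. Estimation of the number of communities

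An estimator of $K$ with a guarantee is posed as a problem in [17], and an eigenvalue threshold is proposed in [4]. Counting eigenvalues is unsuitable when degrees vary across layers: in Example 1, $W$ has four eigenvalues of the same order while $K=2$. Step 5 of SCoA avoids this difficulty, and Lemmas 3 and 6 immediately give the following.

**Corollary 3.** Under Assumptions 1–3, $\mathbb P(\hat K=K)\ge1-e^{-2n-\sqrt L}$.

## 6. Conclusion

Communities can be recovered at the optimal exponential rate from very sparse layers, even when every node has a separate degree parameter in each layer. The results are theoretical. We have not optimized the constants, and we report no experiments. Two questions remain. One is whether $e^T$ in Assumption 3 can be replaced by a polynomial in $T$. The other is the optimal rate when $n^2\rho$ is bounded.

## Appendix A. Proofs

Besides Bernstein's inequality, we use three published results.

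- **Grothendieck's inequality** (see [9], which introduced its use for sparse networks). If $Y\succeq0$ has diagonal entries at most $\tau$, then $|\langle F,Y\rangle|\le2\tau\|F\|_{\infty\to1}$ for every $F$.
- **Finner's inequality** [7]. Let $F_v\ge0$ be functions of independent variables, each variable entering at most two of the functions. Then $\mathbb E\prod_vF_v\le\prod_v(\mathbb EF_v^2)^{1/2}$.
- **Talagrand's inequality** [12]. Let $\zeta_e$ be independent centered random vectors with $\|\zeta_e\|\le b$ and $\sum_e\mathbb E(y'\zeta_e)^2\le\sigma^2$ for all unit vectors $y$. Then $F=\|\sum_e\zeta_e\|$ satisfies $F\le2\mathbb EF+C(\sigma\sqrt x+bx)$ with probability at least $1-e^{-x}$.

Assumption 3 gives $\eta\le1/T$. Also $\eta\ge\Lambda^{-1/48}/48$ and $\Lambda\le n^2$. Hence $\kappa\ge2$ and $1/n\le\Lambda^{-1/4}\le48\eta$. We often use the identity $n\tau=Ld^2$.

### A.1. Proof of Lemma 1

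Parts (a) and (b) follow from $\|x\wedge y\|=\|xy'-yx'\|_F/\sqrt2$ and the Cauchy–Schwarz inequality.

For (c), let $J$ be block diagonal with blocks $J_g=(p_gq_g'-q_gp_g')/\|p_g\wedge q_g\|$, and put $J_g=0$ if the denominator vanishes. A nonzero block has two nonzero singular values, both equal to one. Thus
$$x_g'J_gy_g=\tfrac12\langle J_g,x_gy_g'-y_gx_g'\rangle\le\|x_g\wedge y_g\|,$$
with equality in the stated case.

For (d), rows from one community are proportional within each group. The inequality follows from (2) and (b), using the contraction $Z'/\sqrt n$ in each layer. ∎

### A.2. Proof of Lemma 2

Parts (a) and (b) follow directly from $\Omega_l(i,j)\le\rho$ and Assumption 1. The upper bound in (c) is clear.

Summing (b) over $i\in\mathcal C_b$ gives $v_{bg}\le\beta^{-2}v_{ag}$. So all entries of $p_{ag}$ and $p_{bg}$ are at most $\bar p=\beta^{-2}m/v_{bg}$. Let $\mathsf h_g=1-\sum_x\sqrt{p_{ag}(x)p_{bg}(x)}$. Then
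$$\|p_{ag}\wedge p_{bg}\|\le\|p_{ag}-p_{bg}\|\,\|p_{bg}\|\le\sqrt{8\bar p\,\mathsf h_g}\,\sqrt{\bar p}\le3\bar p\sqrt{\mathsf h_g}.$$
Summing Assumption 2 over $j\in\mathcal C_b$ now gives $3\beta^{-2}m\sum_gt_{ig}\sqrt{\mathsf h_g}\ge\beta^2mt_i$. By Cauchy–Schwarz, $\Psi_{iab}(1/2)=\sum_gt_{ig}\mathsf h_g\ge\beta^8t_i/9$. ∎

### A.3. Proof of Lemma 3

Fix $u$, write $A_l$ for $A^{(u)}_l$, and let $x=5n+\sqrt L$. The matrix $\mathbb EA_l$ equals $\Omega_l$ except for at most $3n$ entries, which are zero. By convexity it suffices to consider $f,\tilde f\in\{\pm1\}^n$. We show that each inequality in (3) fails with probability at most $4^ne^{-x}$. This is enough, because $2(n+1)4^ne^{-5n}\le e^{-2n}$.

*The second inequality.* The vector $(f'(A_l-\mathbb EA_l)\tilde f)_l$ is a sum of independent centered vectors of norm at most $2$. Talagrand's inequality applies with $\sigma^2=2m$ and $\mathbb EF\le\sqrt{2Lm}$. With probability at least $1-e^{-x}$,
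$$\frac{\big(\sum_l(f'E_l\tilde f)^2\big)^{1/2}}{\sqrt L\,m}\le C\Big(\frac1{\sqrt m}+\sqrt{\frac x{Lm}}+\frac x{\sqrt L\,m}+\frac1n\Big)\le C\Lambda^{-1/4},$$
since $x/(\sqrt Lm)\le6\Lambda^{-1/2}$. Take a union bound over $f,\tilde f$.

*The first inequality.* Let $\mathbf a$ and $\mathbf o$ be the $k$-th columns of $A_l$ and $\Omega_l$, and let $D=\mathbf 1'\mathbf a$. Put
$$Y_{lk}=\mathbf 1\{D\le h\}\sum_{i\ne j}f_i\tilde f_j\mathbf a_i\mathbf a_j .$$
Then $f'S\tilde f=\sum_{l,k}Y_{lk}$ and $f'W\tilde f=\sum_{l,k}(f'\mathbf o)(\tilde f'\mathbf o)$.

*Case 1: $d\le\kappa^4$.* By independence and Markov's inequality,
$$\mathbb E\big[D(D-1)\mathbf 1\{D>h\}\big]=\sum_{i\ne j}\mathbb E\mathbf a_i\,\mathbb E\mathbf a_j\,\mathbb P(D-\mathbf a_i-\mathbf a_j>h-2)\le\frac{d^3}{h-2}\le\frac{d^2}\kappa .$$
At most $6n^2$ triples $(i,k,j)$ repeat an index or contain $u$. Therefore
$$|f'(\mathbb ES-W)\tilde f|\le n^2\tau/\kappa+6n\tau\le7n^2\tau/\kappa .$$

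Next, $|Y_{lk}|\le h^2$ and $\mathbb EY_{lk}^2\le h^2d^2$. Let $s=1/(4h^2\kappa)$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\mathbb Ee^{2s(Y_{lk}-\mathbb EY_{lk})}\le e^{4s^2h^2d^2}$. Each edge enters only two of the $Y_{lk}$, so Finner's inequality gives
$$\mathbb Ee^{sf'(S-\mathbb ES)\tilde f}\le e^{2s^2h^2nLd^2}.$$
As $h\le2\kappa^5$, it follows that
$$\mathbb P\Big(f'(S-\mathbb ES)\tilde f>\frac{CnLd^2}\kappa\Big)\le\exp\Big(-\frac{(C-\frac12)\,nLd^2}{16\Lambda}\Big).$$
The ratio $nLd^2/\Lambda$ is at least $n$. It is also at least $n\sqrt{Ld^2/\Lambda}=\sqrt L\,m/\sqrt\Lambda\ge\sqrt L$. So the probability is at most $e^{-x}$ for large $C$. Take a union bound over $f,\tilde f$.

*Case 2: $d>\kappa^4$.* Let $\mathbf e=\mathbf a-\mathbf o$. If $D\le h$, then
$$|Y_{lk}-(f'\mathbf o)(\tilde f'\mathbf o)|\le h\big(|f'\mathbf e|+|\tilde f'\mathbf e|+1\big).$$
If $D>h$, the left side is at most $d^2\le h|\mathbf 1'\mathbf e|$. Thus $\|S-W\|_{\infty\to1}\le h(3G+nL)$, where
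$$G=\max_f\sum_l\|E_lf\|_1=\max_{f,f_1,\dots,f_L\in\{\pm1\}^n}\sum_lf_l'E_lf .$$
Each of the $2^{n+nL}$ sums has mean at most $3nL$, variance at most $2Lm$, and independent centered terms bounded by $2$. Bernstein's inequality and a union bound give $G\le CnL\sqrt d$ with probability at least $1-e^{-x}$. Since $h\le2\kappa d$,
$$\|S-W\|_{\infty\to1}\le C\kappa d^{-1/2}n^2\tau\le Cn^2\tau/\kappa .\qquad∎$$

### A.4. Proof of Lemma 4

The matrix $W$ is feasible in step 2. The projection property and Grothendieck's inequality give
$$\|\hat W-W\|_F^2\le\langle S-W,\hat W-W\rangle\le4\tau\|S-W\|_{\infty\to1}.$$
Hence $\|\hat W-W\|_F\le C\Lambda^{-1/24}n\tau\le CR^{-2}n\tau$. Write $\gamma(k)=(k+1)(\hat\lambda_{k+1}+R^{-2})$. Then
$$(r+1)\|(I-P)X\|^2=(r+1)\|(I-P)W(I-P)\|\le C\gamma(r)\,n\tau .$$

Since $\sum_k\hat\lambda_k\le1$ and $\sum_{k\le R}1/k\ge\log R$, some $k\le R$ has $k\hat\lambda_k\le1/\log R$. So $\gamma(r)\le C/\log\Lambda$. Moreover, $W$ has rank at most $KM$. If $KM<R$, Weyl's inequality gives $\gamma(r)\le\gamma(KM)\le CKM/R^2$. Otherwise $\gamma(r)\le\gamma(0)\le2\le2KM/R$. Together these bounds give $\gamma(r)\lesssim\eta$, which proves the first claim.

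The second claim is trivial for $r=0$. For $r\ge1$, the inequality $\gamma(r-1)\ge\gamma(r)\ge(r+1)R^{-2}$ yields $\hat\lambda_r\ge R^{-3}$. The $k$-th unit eigenvector $\varphi_k$ satisfies $n\tau\hat\lambda_k\varphi_k(i)^2\le\hat W(i,i)\le\tau$. Thus $\|\varphi_k\|_\infty^2\le R^3/n$ for $k\le r$. By (3),
$$\sum_l\|PE_lP\|_F^2=\sum_{k,k'\le r}\sum_l(\varphi_k'E_l\varphi_{k'})^2\le CR^8\Lambda^{-1/2}n\tau\le C\Lambda^{-1/3}n\tau .\qquad∎$$

### A.5. Proof of Lemma 5

We have $\|X\|_F^2\le n\tau$, so $\|\hat X\|_F^2\lesssim n\tau$ by Lemma 4.

*Pairs in the same community.* Let $\bar X=[\Omega_lP]_l$. For $i\in\mathcal C_a$, the $g$-th block of $\bar X_i$ is $\theta_g(i)$ times a vector $b_{ag}$ that does not depend on $i$. So $\bar X_i$ lies in $\mathcal L_a=\bigoplus_g\mathrm{span}(b_{ag})$. Note that $\Delta$ vanishes on $\mathcal L_a\times\mathcal L_a$.

Let $Q_a$ be the projector onto $\mathcal L_a^\perp$. Restricting to the rows in $\mathcal C_a$, we have
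$$(P\bar X)_{\mathcal C_a}Q_a=-\big((I-P)\bar X\big)_{\mathcal C_a}Q_a .$$
The left side has rank at most $r$, and the right side has spectral norm at most $\|(I-P)X\|$. Their squared Frobenius norm is therefore at most $r\|(I-P)X\|^2$.

Let $e_i$ be the distance from $\hat X_i$ to $\mathcal L_{z_i}$. Since $\hat X=P\bar X+[PE_lP]_l$, Lemma 4 gives $\sum_ie_i^2\lesssim\eta n\tau$. If $z_i=z_j$, replace $\hat X_i$ and then $\hat X_j$ by its projection onto $\mathcal L_{z_i}$. Lemma 1(a) gives $\Delta(\hat X_i,\hat X_j)\le e_i\|\hat X_j\|+\|\hat X_i\|e_j$. Hence
$$\sum_{z_i=z_j}\hat D(i,j)\le\frac{2n}\tau\Big(\sum_ie_i^2\Big)^{1/2}\|\hat X\|_F\lesssim\sqrt\eta\,n^2 .$$

*Pairs in different communities.* Let $N=n^{-1/2}[\Omega_lZ]_l$ and $\hat N=n^{-1/2}[PA_lPZ]_l$. Both have squared Frobenius norm $\lesssim n\tau$. We have
$$\sqrt n\,(\hat N-N)=[PE_lPZ]_l-[P\Omega_l(I-P)Z]_l-(I-P)[\Omega_lZ]_l .$$
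The middle term has Frobenius norm at most $\|X'(I-P)Z\|_F\le\sqrt n\,\|(I-P)X\|$. The last term has spectral norm at most $\sqrt n\,\|(I-P)X\|$. So Lemma 4 gives $\|\hat N-N\|\lesssim\sqrt{\eta n\tau}$.

Fix $a\ne b$, and take $J$ from Lemma 1(c) for the vectors $(p_{ag})_g$ and $(p_{bg})_g$. Put $F=\hat NJ\hat N'-NJN'$. Then
$$\|F\|_F\le\|\hat N-N\|\big(\|\hat N\|_F+\|N\|_F\big)\lesssim\sqrt\eta\,n\tau .$$
For $i\in\mathcal C_a$ and $j\in\mathcal C_b$, Lemma 1(b) and (c), identity (2) and Assumption 2 give
$$\Delta(\hat X_i,\hat X_j)\ge\Delta(\hat N_i,\hat N_j)\ge\Delta(N_i,N_j)+F(i,j)\ge\beta w_iw_j\tau-|F(i,j)| .$$
Now use $\sum_{i,j}|F(i,j)|\le n\|F\|_F$ and sum over the pairs $(a,b)$. ∎

### A.6. Proof of Lemma 6

Let $H^*(i,j)=\mathbf 1\{z_i\ne z_j\}$. The quantity $w_iw_j|H(i,j)-H^*(i,j)|$ is at most

- $\hat D(i,j)/\xi^2$ if $z_i=z_j$;
- $\xi^2/\beta$ if $z_i\ne z_j$ and $\beta w_iw_j\le\xi^2$;
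- $(\beta w_iw_j-\hat D(i,j))_+/\xi^2$ otherwise.

Since $\sqrt\eta=\xi^4$, Lemma 5 shows that its sum over $i,j$ is $\lesssim\xi^2n^2$. Taking $\tilde f=\mathbf 1$ in (3) and using Cauchy–Schwarz gives $\|\hat w-w\|_1\le C\Lambda^{-1/4}n$. Hence every community has $\hat w$-weight at least $\beta n/2$, and
$$\Phi^*:=\sum_{i,j}\hat w_i\hat w_j\big(H(i,j)-H^*(i,j)\big)^2\lesssim\xi^2n^2 .$$

The rest is the usual $k$-means argument [14], in the seminorm $\|v\|_{\hat w}^2=\sum_j\hat w_jv_j^2$. Rows of $H^*$ from different communities are at squared distance at least $\beta n$. Given a solution with $k$ centers and cost $\Phi\le\xi n^2$, call $i$ *good* if $\|c_{y_i}-H^*_i\|^2_{\hat w}<\beta n/4$. The other nodes have total $\hat w$-weight at most $8(\Phi+\Phi^*)/(\beta n)<\beta n/2$. So every community has a good node. Good nodes from different communities have different labels, which forces $k\ge K$.

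For $k=K$, the algorithm finds $\Phi\le C\Phi^*\le\xi n^2$ and stops. The $K$ disjoint nonempty sets of labels used by the good nodes of the communities are then singletons. After a permutation, every good node is labeled correctly. The remaining nodes have $\hat w$-weight, and hence $w$-weight, $\lesssim\xi^2n$. ∎

### A.7. Proof of Theorem 1

Fix $u\in[n]$ and condition on a value of $A^{(u)}$ for which $\mathcal E_u$ holds. The edges at $u$ keep their law. Permute $y=y^{(u)}$ as in Lemma 6, and let $\mathcal M=\{j:y_j\ne z_j\}\cup\{u\}$. Then $\sum_{j\in\mathcal M}w_j\lesssim\xi^2n$.

*Step 1: the profiles.* The bound (3) is uniform over $f,\tilde f$, so it applies to the columns of $\hat Z$. This gives
$$\sum_{l,a,k}|\hat O_l(a,k)-O_l(a,k)|\le CK^2\Lambda^{-1/4}Lm+4\sum_{j\in\mathcal M}t_j\lesssim\xi^2Lm .$$
Normalization gives $\|\hat p_{ag}-p_{ag}\|_1\le2v_{ag}^{-1}\sum_{l\in\mathcal G_g,k}|\hat O_l(a,k)-O_l(a,k)|$. Let $\delta_g=\sum_a\|\hat p_{ag}-p_{ag}\|_1$. By Lemma 2(b),
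$$\sum_gt_{ug}\delta_g\lesssim\xi^2t_u. \tag{4}$$
Lemma 2(b) and (2) also give
$$\Omega_l(i,j)\le\beta^{-4}\rho\,w_iw_j. \tag{5}$$
Hence $\sum_l\sum_{j\in\mathcal M}\Omega_l(u,j)\lesssim\xi^2t_u$.

*Step 2: a Chernoff bound.* Let $a=z_u$ and $b\ne a$. Let $P_b$ be the conditional probability that $b$ scores at least as high as $a$. If $s^*$ maximizes $\Psi_{uab}$, put $s=(1-\varepsilon/2)s^*+\varepsilon/4$. Then $s\in[\varepsilon/4,1-\varepsilon/4]$, and concavity gives $\Psi_{uab}(s)\ge(1-\varepsilon/2)I_u(a,b)$.

The function $\phi=e^{\psi_b-\psi_a}$ takes values in $(0,2/\xi]$. By Markov's inequality and $1+v\le e^v$,
$$\log P_b\le\sum_l\sum_{j\ne u}\Omega_l(u,j)\big(\phi(l,y_j)^s-1\big).$$
Replace $y_j$ by $z_j$, add the term $j=u$, apply (2), and then replace $p_{ag}$ by $\hat p_{ag}$. By Step 1, these changes cost $\lesssim\xi t_u$.

Let $q_{ag}=\hat p_{ag}+\xi\sum_c\hat p_{cg}$, and define $q_{bg}$ likewise. Wherever $\hat p_{ag}>0$ we have $\phi=q_{bg}/q_{ag}$, so $\hat p_{ag}\phi^s\le q_{ag}^{1-s}q_{bg}^s$. Therefore
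$$\log P_b\le\sum_gt_{ug}\Big(\sum_xq_{ag}(x)^{1-s}q_{bg}(x)^s-1\Big)+\beta^{-C}\xi t_u .$$

Let $e_g=\|q_{ag}-p_{ag}\|_1+\|q_{bg}-p_{bg}\|_1\le\delta_g+2K\xi$. Subadditivity of $v\mapsto v^s$ and $v\mapsto v^{1-s}$, followed by Hölder's inequality, gives
$$\sum_xq_{ag}^{1-s}q_{bg}^s\le\sum_xp_{ag}^{1-s}p_{bg}^s+e_g^s+e_g^{1-s}+e_g .$$
By (4), the mean of $e_g$ under the weights $t_{ug}/t_u$ is $\lesssim\xi$. Jensen's inequality now yields
$$\log P_b\le-\Psi_{uab}(s)+\beta^{-C}\xi^{\varepsilon/4}t_u\le-(1-\varepsilon)I_u(a,b).$$
The last step uses Lemma 2(c) and $\xi^{\varepsilon/4}\le(\varepsilon\beta)^{C_0/32}$, with $C_0$ large.

*Step 3: alignment.* On $\mathcal E$, permute both $y^{(0)}$ and $y^{(u)}$ as in Lemma 6. Outside a set of $\hat w$-weight $\lesssim\xi^2n$, both equal $z$. The identity then has disagreement of weight less than $\beta n/4$, while every other permutation has disagreement greater than $\beta n/4$. So step 4 of RSCoA aligns all runs correctly. The nodewise bound follows, with $\pi$ the permutation that matches $z$ to $y^{(0)}$.

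Finally, $\hat f\le n$ always. On $\mathcal E$, the error $\hat f$ is at most the number of mislabeled nodes divided by $n_{\min}$. Lemma 3 gives the two remaining bounds. ∎

### A.8. Proofs of Corollaries 1 and 2

For Corollary 1, let $s_a=\sum_{i\in\mathcal C_a}\theta(i)\in[c_0\sqrt m,\sqrt m]$. Then
$$v_a\ge c_0^2m\sum_{l,k}B_l(a,k)^2\ge c_0^2c_1Lm .$$
The second part of Assumption 1 is trivial for $M=1$. The profile of $a$ is $s_a/v_a$ times the vector $(s_kB_l(a,k))_{l,k}$. The Gram matrix of these $K$ vectors is $\sum_lB_l\,\mathrm{diag}(s_k^2)B_l\succeq c_0^2c_1Lm\,I$. Any two of them thus span an area of at least $c_0^2c_1Lm$. Since $v_a\le Lm$, we get $\|p_a\wedge p_b\|\ge c_0^4c_1/L$, which is Assumption 2. Also $t_i=\theta(i)v_{z_i}/s_{z_i}\ge c_0^2c_1Ln\theta_{\max}\theta(i)$.

For Corollary 2, we have $c_0^4d\le t_{il}\le d$ and $c_0^5m\le v_{al}\le m$, which gives Assumption 1. Since $\sum_{i\in\mathcal C_a}\theta_l(i)\ge c_0^2\sqrt m$, Lemma 1(b) gives $\|p_{al}\wedge p_{bl}\|\ge c_0^8\|B_l(a,:)\wedge B_l(b,:)\|$. Assumption 2 follows.

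In both cases, apply Theorem 1 with $\varepsilon=1/2$ and Lemma 2(c). ∎

### A.9. Proof of Theorem 2

We first prove a testing bound. Let $Q_\lambda$ be the law of independent Poisson variables $N_x$ with means $\lambda_x$.

**Lemma 7.** Let $\lambda,\mu\ge0$ both have total mass $t>0$. Put $\Psi(s)=t-\sum_x\lambda_x^{1-s}\mu_x^s$, summed over the common support, and $I=\max_{[0,1]}\Psi$. Then
$$\sum_N\min\{Q_\lambda(N),Q_\mu(N)\}\ge\tfrac12\exp\big(-I-5t^{5/6}-4t^{1/2}\big).$$

*Proof.* Let $s$ be a maximizer. Put $\nu=\lambda^{1-s}\mu^s$ on the common support and $\nu=0$ elsewhere, so that $\sum_x\nu_x\le t$. Write $\mathrm{KL}(\nu,\lambda)=\sum_x(\nu_x\log(\nu_x/\lambda_x)-\nu_x+\lambda_x)$, a sum of nonnegative terms. Direct calculation and the first-order conditions at $s$ give
$$\mathrm{KL}(\nu,\lambda)=\Psi(s)-s\Psi'(s)\le I,\qquad\mathrm{KL}(\nu,\mu)=\Psi(s)+(1-s)\Psi'(s)\le I .$$

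Let $\ell=t^{1/3}$. Since $I\le t$, the coordinates with $\nu_x>e^{\ell+1}\min(\lambda_x,\mu_x)$ have $\nu$-mass at most $2t/\ell$. Set $\nu$ to zero there. Such a coordinate increases $\mathrm{KL}(\nu,\lambda)$ by $\nu_x(1+\log(\lambda_x/\nu_x))\le2\sqrt{\nu_x\lambda_x}$. By Cauchy–Schwarz, the total increase is at most $3t/\sqrt\ell$. The same holds for $\mu$.

Under the new $Q_\nu$, the variable $\log(Q_\nu/Q_\lambda)$ has mean $\mathrm{KL}(\nu,\lambda)$. Its variance is $\sum_x\nu_x\log^2(\nu_x/\lambda_x)\le(\ell+2)^2t$, because $v\log^2v\le1$ on $(0,1]$. Again the same holds for $\mu$. By Chebyshev's inequality, with $Q_\nu$-probability at least $1/2$, both log-likelihood ratios are at most $I+3t/\sqrt\ell+2(\ell+2)\sqrt t$. Summing over this event proves the lemma. ∎

*Upper bounds.* Let $y\in\mathcal Z_\alpha$ and $\delta=\alpha/\beta^2$. By Lemma 2(b), the bound (5) also holds under $\mathbb P_y$, and $\gamma_{kg}=\sum_{j:y_j=k}t_{jg}/v_{kg}$ lies in $[1-\delta,1+\delta]$. Under $\mathbb P_y$, the second expression in (2) becomes $t_{ig}\,p_{y_ig}(l,k)\,\gamma_{kg}$.

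Thus all degrees, volumes and profile entries change by factors $1+O(\delta)$. Up to normalization, all profiles in group $g$ are multiplied by the same diagonal matrix. By Lemma 1(b), their areas also change by factors $1+O(\delta)$. For small $\alpha$, the model $\mathbb P_y$ therefore satisfies Assumptions 1 and 2 with parameters $\beta^{-4}\rho$ and $\beta^5/2$. By Lemma 2(c), its exponents are at least $I_i-C\delta t_i\ge(1-\varepsilon/2)I_i$. Theorem 1 with $\varepsilon/2$ gives the upper bound and (a).

*Lower bounds.* We reduce to tests at single nodes, as in [8, 19]. Take $\alpha\le\beta/2$ and $\rho_0\le\beta^4/2$. Let $U$ consist of the $\lfloor\alpha n\rfloor$ nodes with smallest $I_i$. For large $\Lambda_0$ we have $|U|\ge\alpha n/2$. Let $(a_i,b_i)$ attain $I_i$. Draw $y_i$ independently and uniformly from $\{a_i,b_i\}$ for $i\in U$, and put $y_i=z_i$ elsewhere.

The Hamming distance minimized over permutations is a pseudometric, and it is at most $n\hat f$. On the support of this prior it equals the ordinary Hamming distance, because each community has at least $\alpha n$ nodes outside $U$. Replace any estimator by a nearest point $\hat y$ of the support. Then $\hat f\ge\#\{i:\hat y_i\ne y_i\}/(2n)$.

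Generate the edges inside $U$ in two stages. First draw candidate edges in each layer with probabilities $\beta^{-4}\rho w_iw_j$, independently of $y$. Then thin them to the correct probabilities, which (5) permits. Let $\chi_i$ indicate that no candidate edge meets $i$. Then $\mathbb E\chi_i\ge e^{-2\beta^{-4}\alpha t_i}$.

Reveal to the estimator all candidate edges and the labels of the nodes with $\chi_i=0$. Given this information and the data, the remaining labels are independent. The posterior of each depends only on the edges from that node to $U^c$. Let $q_i$ be the Bayes error of testing $a_i$ against $b_i$ from these edges. Averaged over the prior,
$$\mathbb E\hat f\ge\frac1{2n}\sum_{i\in U}q_i\,\mathbb E\chi_i,\qquad\mathbb P(\hat f=0)\le\mathbb E\exp\Big(-\sum_{i\in U}q_i\chi_i\Big). \tag{6}$$

To bound $q_i$, define, for $l\in\mathcal G_g$ and every $j\in[n]$,
$$\lambda_{lj}=\frac{t_{ig}\,t_{jg}}{v_{a_ig}\,v_{z_jg}}\,O_l(a_i,z_j),$$
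and define $\mu_{lj}$ in the same way with $b_i$. Both vectors have mass $t_i$, and the exponent in Lemma 7 equals $I_i$. The test observes Bernoulli variables with these means for $j\notin U$. Adding the coordinates $j\in U$ can only lower its error.

For $p\le1/2$, a Bernoulli$(p)$ variable is a function of a Poisson variable with mean $-\log(1-p)\in[p,p+p^2]$. The mass function of that variable is at least $e^{-p^2}$ times the Poisson$(p)$ mass function. Hence Lemma 7 gives
$$q_i\ge\tfrac14\exp\big(-I_i-\beta^{-4}\rho t_i-5t_i^{5/6}-4t_i^{1/2}\big).$$
For small $\alpha$ and $\rho_0$, Lemma 2(c) yields $q_i\mathbb E\chi_i\ge c'e^{-(1+\varepsilon)I_i}$, where $c'>0$ depends only on $\beta,\varepsilon$. By the choice of $U$,
$$\sum_{i\in U}e^{-(1+\varepsilon)I_i}\ge\frac\alpha2\sum_ie^{-(1+\varepsilon)I_i}.$$
With (6), this proves the lower bound on the risk.

For (b), let $V=\sum_{i\in U:\,t_i\le\sqrt n}q_i\chi_i$. By Lemma 2(c), nodes with $t_i>\sqrt n$ contribute $o(1)$ to $\sum_ie^{-(1+\varepsilon)I_i}$. So $\mathbb EV\to\infty$. For distinct $i,j$ in the sum,
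$$\frac{\mathbb E\chi_i\chi_j}{\mathbb E\chi_i\,\mathbb E\chi_j}=(1-\beta^{-4}\rho w_iw_j)^{-L}\le e^{2\beta^{-4}t_i/n}=1+o(1).$$
Thus $\mathrm{Var}\,V\le\mathbb EV+o\big((\mathbb EV)^2\big)$, and $V\to\infty$ in probability. The second inequality in (6) proves (b). ∎
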